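\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace,algorithm,algpseudocode}
\newcommand{\local}{\textsc{Local}\xspace}
\newcommand{\congest}{\textsc{Congest}\xspace}
\newcommand{\cc}{\textsc{CongestedClique}\xspace}
\newcommand{\bcc}{\textsc{BroadcastClique}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}
\title{Constant-Round Exact Sampling and a Phase Transition for All-to-All Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constant-Round Exact Sampling}
\institute{}
\maketitle

\begin{abstract}
Several classical constraint satisfaction problems can be solved in $O(1)$ rounds in the \cc model, but the distributed Markov chains that \textit{sample} their solutions run for $\Theta(\log n)$ rounds. Pemmaraju and Sobel (arXiv 2023) asked whether all-to-all communication permits much faster sampling. We show that a constant number of rounds suffices. For a broad class of weighted constraint satisfaction problems on graphs of any maximum degree $\Delta$, we simulate $O(n\log n)$ steps of the Metropolis chain in $O(1)$ rounds. This gives an $O(1)$-round approximate sampler for colorings and an $O(1)$-round \textit{exact} sampler for the hardcore model up to the uniqueness threshold. We then show that this threshold is a barrier for communication, even when computation is free. For $n^{\Omega(1)}\le\Delta\le n^{1/3}$, sampling from the hardcore model in the broadcast version of the clique takes $O(1)$ rounds below the threshold and $\tilde\Theta(\Delta)$ rounds above it. At the same point, two-party communication and streaming space jump from $\tilde O(n/\Delta)$, the size of the output, to $\tilde\Theta(n\Delta)$, the size of the input.

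\keywords{Distributed Sampling, Congested Clique, Perfect Sampling, Hardcore Model, Communication Complexity}
\end{abstract}

\section{Introduction}
All-to-all communication makes many construction problems on graphs extremely fast. For example, minimum spanning trees \cite{JN} and $(\Delta+1)$-colorings \cite{CFGUZ} can be found in $O(1)$ rounds in the \cc model. Here $\Delta$ bounds the degrees of the $n$-vertex input graph. Much less is known about \textit{sampling} a solution of a weighted constraint satisfaction problem (CSP). The usual approach is to run a distributed Markov chain for $O(\log n)$ rounds \cite{FSY,FG,FHY}, which makes no use of the additional links. Pemmaraju and Sobel \cite{PS} made this approach exact for several CSPs. They closed their paper by asking whether much faster sampling, exact or approximate, is possible in the \cc. Sobel \cite{Sobel} later noted that the question was still open.

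The main test case for such questions is the \textit{hardcore model}, in which an independent set $I$ has probability proportional to $\lambda^{|I|}$. Its complexity changes when the \textit{fugacity} $\lambda$ crosses the uniqueness threshold
$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$
In the sequential setting the problem becomes NP-hard \cite{Weitz,Sly,SlySun}, and in the \local model it starts to require communication over long distances \cite{FSY,FY}. Neither obstacle is present in a network of diameter one with unrestricted local computation. So it is not clear that the threshold should matter there at all.

This paper answers the question of \cite{PS} with constant-round algorithms, which for the hardcore model are exact and work up to the threshold. It also shows that the threshold does matter. Below it, a sample can be produced from a tiny subgraph. Above it, for $n^{\Omega(1)}\le\Delta\le n^{1/3}$, no protocol is much cheaper than exchanging the whole graph.

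\paragraph{Comparable Results.}
The exact hardcore sampler of \cite{PS} takes $O(\log n)$ \congest rounds and needs $\lambda\le\alpha/\Delta$ for a constant $\alpha<1$, whereas $\lambda_c(\Delta)\sim e/\Delta$. The exact samplers of Feng and Yin \cite{FY} and Fu, Jiang, and Yin \cite{FJY} reach the threshold, using polylogarithmically many rounds and large messages. The closest predecessors of our simulation are due to Feng, Hayes, and Yin \cite{FHY} and Liu and Yin \cite{LY}. The former simulate $O(n\log n)$ Metropolis steps in $O(\log n)$ rounds, under a Lipschitz condition similar to (\ref{eq:tame}) below. In the \cc, Sobel \cite{Sobel} draws $n$ approximate samples in $\tilde O(n^{1/3})$ rounds, and in polylogarithmically many rounds for the hardcore model with $\lambda\le\alpha/(\Delta-1)$. This does not shorten the time for one sample. Random spanning trees have been sampled in clique models by different methods \cite{PRS,AH}.

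\subsection{Main Results}
\begin{enumerate}
\item We simulate $O(n\log n)$ steps of the Metropolis chain in $O(1)$ \cc rounds, for every pairwise CSP that meets a mild sparsity condition (Theorem \ref{thm:sim}). Local computation is polynomial. In particular, $q$-colorings can be sampled with inverse polynomial error in $O(1)$ rounds when $q\ge\alpha\Delta$ for a constant $\alpha>2$.

\item We sample \textit{exactly} from the hardcore model in $O(1)$ \cc rounds whenever $\lambda\le\alpha\lambda_c(\Delta)$ for a constant $\alpha<1$ (Theorem \ref{thm:exact}). The number of rounds does not depend on $\Delta$. Exactness comes from a correction step that is invoked with probability at most $n^{-3}$ and uses exponential local computation. Without this step, every independent set still has its correct probability up to a factor $1\pm n^{-3}$.

\item We prove an unconditional phase transition for communication (Theorems \ref{thm:bcc} and \ref{thm:lower}). For $\lambda=\alpha\lambda_c(\Delta)$ with constant $\alpha$, and $n^{\Omega(1)}\le\Delta\le n^{1/3}$, the cost of sampling is as follows.
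\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
 & $\alpha<1$ & $\alpha>1$\\
\hline
\bcc rounds & $O(1)$ & $\tilde\Theta(\Delta)$\\
Two-party communication & $\tilde O(n/\Delta)$ & $\tilde\Theta(n\Delta)$\\
Streaming space & $\tilde O(n/\Delta)$ & $\tilde\Theta(n\Delta)$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for any constant error less than $1$, and the streaming bound allows polylogarithmically many passes.
\end{enumerate}

\section{Technical Preliminaries}
\subsection{Models}
In the \cc, each vertex of $G=(V,E)$ is a machine that knows $n$, $\Delta$, and its own edges and constraints. In a round it may send one \textit{word} of $O(\log n)$ bits to each other machine. By Lenzen's routing theorem \cite{Lenzen}, $O(1)$ rounds suffice for any exchange in which each machine sends and receives $O(n)$ words. In the \bcc, a machine must send the same word to everyone. In the two-party model, the vertices are divided between Alice and Bob. Each player sees the edges incident to his or her vertices and outputs their labels.

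In all models local computation is unrestricted and randomness is shared (see Remark \ref{rem:private} for private coins). The \textit{error} of a sampler is its total variation distance from the target. We write w.h.p.\ for probability $1-n^{-\Omega(1)}$, and we call an algorithm \textit{constant-round} if it uses $O(1)$ rounds both w.h.p.\ and in expectation. Logarithms are natural, and a tilde hides factors polynomial in $\log n$.

\subsection{Weighted CSPs and the Metropolis Chain}
We use the notation of \cite{PS}, restricted to constraints on edges. There is a set $L$ of $n^{O(1)}$ labels, a distribution $b_v$ on $L$ for each vertex, and a constraint $C_{vu}(x,y)=C_{uv}(y,x)\in[0,1]$ for each edge. The target distribution is $\pi(X)\propto\prod_vb_v(X_v)\prod_{uv\in E}C_{uv}(X_u,X_v)$. We call the CSP \textit{tame} if there are constants $\kappa,\delta>0$ such that
\begin{equation}\label{eq:tame}
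\E_{x\sim b_v}\big[1-C_{vu}(x,y_u)\big]\le\frac{\kappa}{\Delta}
\qquad\text{and}\qquad
\E_{x\sim b_v}\prod_{w\in N(v)}C_{vw}(x,y_w)\ge\delta
\end{equation}
for all vertices $v$, neighbors $u\in N(v)$, and labelings $y$. Here are three examples.
\begin{itemize}
\item The \textit{hardcore model} has $L=\{0,1\}$, $b_v(1)=p:=\lambda/(1+\lambda)$, and $C_{uv}(x,y)=1-xy$. For $\Delta\ge3$ we have $e<\Delta\lambda_c(\Delta)\le12$. So for $\lambda\le\lambda_c(\Delta)$ the model is tame with $\kappa=12$ and $\delta=1/5$.
\item Uniform proper \textit{$q$-colorings} are tame if $q\ge\alpha\Delta$ for a constant $\alpha>1$.
\item The \textit{Ising model} with edge weight $\beta$ is tame if $|\log\beta|=O(1/\Delta)$.
\end{itemize}

An \textit{update} $e$ at a vertex $v$ draws a proposal $\sigma_e\sim b_v$ and a uniform $U_{e,u}\in(0,1]$ for each neighbor $u$. We call these its \textit{coins}. If $U_{e,u}\le C_{vu}(\sigma_e,X_u)$ for all $u$, the update is \textit{accepted} and $X_v$ becomes $\sigma_e$. A \textit{schedule} is a fixed sequence of $T$ unit time blocks of two kinds. In a \textit{Poisson block}, each vertex is updated at the times of an independent rate-one Poisson process. In a \textit{sweep}, each vertex is updated once, at an independent uniform time. The chain starts from independent labels $X_v\sim b_v$, except that the hardcore chain starts from the empty set.

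\subsection{Related Work on Lower Bounds}
The known distributed lower bounds for the hardcore model \cite{FSY,GJL} rest on the independence of distant vertices, so they say nothing about cliques. Superconstant lower bounds for explicit problems in the \cc would imply new circuit lower bounds \cite{DKO}, which is why we turn to the broadcast model. We reduce from the following problem.

\begin{lemma}[Bar-Yossef, Jayram, Kumar, and Sivakumar \cite{BJKS}]\label{lem:gap}
Alice and Bob hold $X,Y\in\{0,\dots,\theta\}^J$. They are promised that $|X_i-Y_i|\le1$ in every coordinate, except possibly one in which $|X_i-Y_i|=\theta$. Deciding whether that coordinate exists, with shared randomness and failure probability $1/10$, requires $\Omega(J/\theta^2)$ bits.
\end{lemma}
The statement in \cite{BJKS} allows several large coordinates, but its direct-sum proof uses only inputs that obey the promise above.

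\section{Simulating the Markov Chain}
We cut the schedule into $O(1)$ \textit{phases} of at most $\tau=\lceil\epsilon_1\log n\rceil$ blocks, where $\epsilon_1$ is a small constant. Within a phase, the outcome of a typical update is determined by a small set of other updates. The difficulty is to find this set, since it has logarithmic depth and depends on the outcomes themselves. We will enclose it in a ball of a digraph that is known at the start of the phase.

\subsection{Collecting Balls}
The following routine uses the partitioning technique of Dolev, Lenzen, and Peled \cite{DLP}, much as in the nearest-nodes algorithm of Bui et al.\ \cite{Bui}. It matters for us that $W$ bounds only the \textit{average} load. The \textit{$r$-ball} of a node is the set of nodes reachable from it by a path of length at most $r$.

\begin{lemma}\label{lem:collect}
Consider a digraph with positive integer arc lengths and at most $nW$ arcs. Each machine owns $n^{o(1)}$ nodes and stores their $n^{o(1)}$ outgoing arcs. Suppose that $(hW)^h\le n^{1/4}$, and that every distance of at most $r$ is attained by a path with at most $h$ arcs. Then in $O(1)$ rounds, every node whose $r$-ball has at most $n^{1/5}$ nodes learns this ball, with distances.
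\end{lemma}
\begin{proof}
After the machines announce their arc counts, they can split the arcs into $hW$ groups of size $O(n/h)$. They also split themselves into $O(\sqrt n)$ parts of size at most $\sqrt n$. Assign a separate helper machine to each of the $O(n^{3/4})$ pairs consisting of a part and an $h$-tuple of groups. The helper receives the $O(n)$ arcs of its groups. For each node owned by its part, it computes the $r$-ball in this subgraph and reports up to $n^{1/5}$ members, with distances. Every path with at most $h$ arcs is seen by some helper responsible for its first node. No machine sends or receives more than $O(n)$ words.\qed
\end{proof}

\subsection{The Algorithm}
Fix a phase. We regard the label of each vertex at the start of the phase as the proposal of an accepted \textit{dummy} update. Let $e$ be a real update at $v$ and let $g$ be an earlier update of the phase at a neighbor $u$. We call $g$ a \textit{conflict} of $e$ if $U_{e,u}>C_{vu}(\sigma_e,\sigma_g)$. It has \textit{age} $a$ if it is the $a$th most recent update at $u$ before $e$. The \textit{record} of $v$ lists its update times and their conflicts, with ages. The \textit{conflict digraph} has the updates as nodes. It has an arc of length $a$ from $e$ to each conflict of age $a$, and an arc of length $1$ from each update to its \textit{successor}, the next update at the same vertex.

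An update $e$ is rejected exactly when one of its conflicts is the last accepted update at its vertex before $e$. To test this for a conflict $g$, we examine $g$ and then its successors in order. We stop after the first accepted successor, or when no more successors precede $e$. The updates examined for all the conflicts of $e$ are the \textit{witnesses} of $e$. Thus $e$ can be decided by recursively deciding its witnesses.

Let $K=4(1+\kappa)$, $h=\lceil\sqrt{\log n}\rceil$, and $r=\lfloor\frac1{20}\log_Kn\rfloor$.

\begin{algorithm}
\caption{One phase}\label{alg}
\begin{algorithmic}[1]
\State Each vertex announces its label and computes its record.
\State Each update learns its $h$-ball and adds a shortcut arc to each member.
\State Using the shortcuts, each update learns its $r$-ball if this has size at most $n^{1/5}$.
\State Each vertex fetches the records of the vertices in these balls. It decides each of its updates whose recursion stays within the fetched records.
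\State Each vertex with an undecided update, and each vertex named in its record, sends its record and decided outcomes to a leader. The leader decides the remaining updates in time order and returns the outcomes.
\end{algorithmic}
\end{algorithm}

Steps 2--4 are run only if the record sizes and arc counts obey the bounds proved below. The machines check this by announcing their counts, and otherwise go directly to Step 5. In either case the output is correct.

\subsection{Analysis}
\begin{lemma}\label{lem:small}
Given the update times and the starting labels of the phase, the $s$-ball of any update has expected size at most $2K^s$.
\end{lemma}
\begin{proof}
Reveal the coins in time order. By (\ref{eq:tame}), a specified earlier update is a conflict of $e$ with conditional probability at most $\kappa/\Delta$. The arcs of a simple path leave distinct updates, so these bounds multiply along the path. Each update has at most one successor and at most $\Delta$ potential conflicts of each age. Summing over the simple paths from a fixed update gives
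$$\E\sum K^{-\text{length}}\le\sum_{i\ge0}\Big(\frac1K+\frac{\kappa}{K-1}\Big)^i\le2,$$
and each member of the ball contributes at least $K^{-s}$.\qed
\end{proof}

\begin{lemma}\label{lem:witness}
If $\epsilon_1$ is small enough, the expected number of updates whose recursion leaves their $r$-ball is $n^{1-\Omega(1)}$.
\end{lemma}
\begin{proof}
Suppose the recursion from $e_0$ reaches an update outside its ball. Take a shortest sequence $e_0,\dots,e_\ell$ that ends at this update and in which each $e_i$ is a witness of $e_{i-1}$. Then $e_i$ is the $j_i$th successor of a conflict $g_i$ of $e_{i-1}$, for some $j_i\ge0$, and the successors strictly between $g_i$ and $e_i$ are rejected.

Let $J_i$ be the run of consecutive updates from $g_i$ to $e_i$. These runs are disjoint. Indeed, if $J_i$ met $J_{i'}$ for some $i'>i$, then $e_{i'}$, being earlier than $e_i$, would lie in $J_i$. It would be a witness of $e_{i-1}$, and the sequence could be shortened. The required conflicts and rejections therefore concern the coins of distinct updates. Given the update times, a specified sequence with specified $j_1,\dots,j_\ell$ has them all with probability at most
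$$(\kappa/\Delta)^\ell\prod_i(1-\delta)^{\max(j_i-1,0)}.$$

Let $m_i$ count the updates at the vertex of $e_i$ whose times lie strictly between those of $e_i$ and $e_{i-1}$. The age of $g_i$ is $m_i+j_i+1$, so $\sum_i(m_i+2j_i+1)>r$. Put $\eta=\delta/4$, so that $c_0=\sum_{j\ge0}e^{\eta(2j+1)}(1-\delta)^{\max(j-1,0)}$ is finite.

We now average over the update times. In both kinds of block, the joint intensity of distinct real updates at specified vertices and times is at most $1$. Given such updates, the number $Y$ of other updates in a subset of $V\times[0,\tau]$ of total length at most $\tau$ satisfies $\E e^{\eta Y}\le e^{(e^\eta-1)\tau}\le e^\tau$, since $Y$ is a sum of independent Poisson and Bernoulli variables. This applies to $\sum_im_i$. There are at most $n\Delta^\ell$ choices for the vertices of the sequence. Its times decrease and only $e_\ell$ can be a dummy, so integrating over the times contributes at most $(\tau+1)\tau^\ell/\ell!$. The expectation in the lemma is therefore at most
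$$e^{-\eta r}\sum_{\ell}n(\tau+1)e^\tau\frac{(\kappa c_0\tau)^\ell}{\ell!}=n(\tau+1)e^{(1+\kappa c_0)\tau-\eta r},$$
which is $n^{1-\Omega(1)}$ for small $\epsilon_1$.\qed
\end{proof}

\begin{theorem}\label{thm:sim}
For a tame CSP and any schedule of $O(\log n)$ blocks, a constant-round \cc algorithm with polynomial local computation outputs the final labeling of the Metropolis chain.
\end{theorem}
\begin{proof}
Join adjacent vertices in an auxiliary graph $\Gamma$ if some update of one would be rejected because of some proposal, or the initial label, of the other. Let $\mathcal G$ be the event that each vertex has $O(\log n)$ updates and degree $O(\log^2n)$ in $\Gamma$. Given such update times and the proposals and initial label of $v$, the edges at $v$ belong to $\Gamma$ independently. By (\ref{eq:tame}), each does so with probability $O(\log^2n/\Delta)$. Chernoff bounds give $P(\mathcal G)\ge1-n^{-10}$. On $\mathcal G$, records have polylogarithmic size and $h$-balls have size $n^{o(1)}$. Lemma \ref{lem:collect} with $W=\polylog n$ then implements Step 2.

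Let $Y$ be the total size of the $h$-balls. Condition on the starting labels and on update times with $O(\log n)$ updates per vertex. By Lemma \ref{lem:small}, $Y$ has conditional mean $O(K^hn\log n)$. Redrawing the coins of one vertex changes $Y$ by $n^{o(1)}$ if $\mathcal G$ holds before and after, because only balls centered within $h$ steps of it in $\Gamma$ are affected. In any case $Y\le n^{2+o(1)}$. By the Efron--Stein inequality, the conditional variance of $Y$ has mean at most $n^{1+o(1)}$. By Chebyshev's inequality, w.h.p.\ there are at most $nK^{2h}$ arcs, including shortcuts.

A shortest path of length at most $r$ can be traversed by alternately taking a longest possible shortcut and one original arc. This uses at most $h'=2\lceil r/h\rceil$ arcs. Since $(h'K^{2h})^{h'}\le K^{4r}n^{o(1)}\le n^{1/4}$, Lemma \ref{lem:collect} implements Step 3.

In Step 4 each vertex requests at most $\sqrt n$ records. A vertex that receives $c$ requests is assigned $\lceil c/\sqrt n\rceil$ helpers, each of which forwards its record to $O(\sqrt n)$ requesters. There are at most $2n$ such tasks, so $O(1)$ rounds suffice.

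By Lemma \ref{lem:small}, an $r$-ball exceeds size $n^{1/5}$ with probability at most $2n^{-3/20}$. With Lemma \ref{lem:witness} and Markov's inequality, this shows that w.h.p.\ only $n^{1-\Omega(1)}$ updates remain undecided. Step 5 then takes $O(1)$ rounds as well. Finally, Step 5 never takes more than $\polylog n$ rounds on $\mathcal G$. In general it takes $O(nZ^2)$ rounds, where $Z$ is the largest number of updates at a vertex. So the exceptional events add $o(1)$ to the expected number of rounds.\qed
\end{proof}

\begin{remark}\label{rem:private}
Shared randomness is used only in Step 1, where a vertex needs the update times and proposals of its neighbors. With private coins these can be sent in $O(1)$ rounds if $\Delta\le n/\log n$, giving each time to $O(\log n)$ bits and adding bits in the rare case of a tie. For the hardcore model with larger $\Delta$, only $\polylog n$ vertices ever propose $1$, and their lists can be sent to everyone.
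\end{remark}

\section{Results for Specific CSPs}
\subsection{Colorings}
\begin{corollary}
Let $\alpha>2$ and $c>0$ be constants. If $q\ge\alpha\Delta$, a constant-round \cc algorithm samples a uniform proper $q$-coloring with error $n^{-c}$.
\end{corollary}
\begin{proof}
Use Poisson blocks only. Except with probability $n^{-c}/2$, every vertex accepts an update within $O(\log n)$ blocks, and from then on the coloring is proper. Jerrum \cite{Jerrum} showed that the chain then reaches error $\epsilon$ in $\frac{q}{q-2\Delta}n\log\frac n\epsilon$ updates, so $O(\log n)$ further blocks suffice. Apply Theorem \ref{thm:sim}.\qed
\end{proof}
The simulation itself works for every $\alpha>1$. Only the mixing bound uses $\alpha>2$.

\subsection{Exact Sampling from the Hardcore Model}
For the rest of this section, $\Delta\ge3$ and $\lambda\le\alpha\lambda_c(\Delta)$ for a constant $\alpha<1$. On independent sets, an update resamples $X_v$ from its conditional distribution, so Poisson blocks run the continuous-time Glauber dynamics. Write $\mathcal L$ for its generator, $H_t=e^{t\mathcal L}$, and $\mathcal E(f,g)=-\E_\pi[f\mathcal Lg]$. Write $S$ for the transition matrix of a sweep. Both $H_t$ and $S$ are reversible, the latter because an order and its reverse are equally likely. Chen, Feng, Yin, and Zhang \cite[Theorem 1.3 and Corollary 1.5]{CFYZ} proved that there is $\rho>0$, depending only on $\alpha$, such that for all $f>0$,
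\begin{equation}\label{eq:mlsi}
\mathcal E(f,\log f)\ge\rho\,\Ent f,\qquad\text{where }\Ent f=\E_\pi\big[f\log(f/\E_\pi f)\big].
\end{equation}

This gives small total variation error in time $O(\log n)$. For exactness we need small \textit{pointwise} error. Inequality (\ref{eq:mlsi}) is as strong as a log-Sobolev inequality for functions whose neighboring values have bounded ratio, an idea used in \cite{STY}. The general conversion in \cite{STY} loses a factor of order $\log\Delta$ here. We avoid the loss by showing that sweeps keep the ratio bounded by an absolute constant.

\begin{lemma}\label{lem:ratio}
There is an absolute constant $K_0$ with the following property. Let $f\ge0$ and $g_t=H_tSf$. If $1\le t\le2$ and the independent sets $I,I'$ differ in one vertex, then $g_t(I')\le K_0\,g_t(I)$.
\end{lemma}
\begin{proof}
Fix $v$ and let $N[v]=N(v)\cup\{v\}$. For independent sets $I$ of $G-N[v]$, put $x_t(I)=g_t(I)$ and $y_t(I)=g_t(I+v)$. In a sweep from $I+v$, the proposals of the neighbors that precede $v$ are irrelevant. If they are all $0$, the sweep from $I$ with the same order and coins ends in the same state. Hence $y_0\le(1-p)^{-\Delta}x_0\le e^{12}x_0$.

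Let $\mathcal L'$ and $H'_t$ describe the dynamics on $G-N[v]$. From $\partial_tg_t=\mathcal Lg_t$ we get
$$\partial_tx_t=\mathcal L'x_t+p\sum_u\big(g_t(\cdot+u)-x_t\big),\qquad\partial_ty_t=\mathcal L'y_t+(1-p)(x_t-y_t),$$
where $u$ ranges over the vertices of $N[v]$ that can be added to the current set. The second equation gives
\begin{equation}\label{eq:duhamel}
y_t=e^{-(1-p)t}H'_ty_0+(1-p)\int_0^te^{-(1-p)(t-s)}H'_{t-s}x_s\,ds.
\end{equation}
Since $p(\Delta+1)\le16$, the first equation gives $\partial_tx_t\ge\mathcal L'x_t-16x_t$. As $H'$ preserves nonnegativity, $H'_{t-s}x_s\le e^{32}x_t$ for $s\le t\le2$. By (\ref{eq:duhamel}), $y_t\le K_1x_t$ for $t\le2$, where $K_1=(e^{12}+2)e^{32}$.

This bound holds for every vertex, so we can insert it in the first equation to get $\partial_tx_t\le\mathcal L'x_t+16K_1x_t$. Thus $H'_{t-s}x_s\ge e^{-32K_1}x_t$. For $1\le t\le2$, (\ref{eq:duhamel}) now gives $y_t\ge\frac15e^{-2-32K_1}x_t$.\qed
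\end{proof}

An \textit{epoch} is a sweep followed by two Poisson blocks. Our schedule consists of $m$ epochs, followed by the same $3m$ blocks in reverse order with fresh randomness. Let $\nu$ be the distribution of the final state.

\begin{lemma}\label{lem:pointwise}
For some $m=O(\log n)$, every independent set $I$ satisfies $|\nu(I)/\pi(I)-1|\le n^{-3}$.
\end{lemma}
\begin{proof}
Run $m$ epochs from an arbitrary state. Let $g$ be the density of the current state with respect to $\pi$, and let $R=\log\E_\pi g^2$. By reversibility, $g$ evolves by applying $S$ and $H_t$, and $R$ never increases. Lemma \ref{lem:ratio} applies to $g$ throughout the last block of each epoch. In particular, after one epoch $g\le K_0^n$, and so $R\le n\log K_0$.

If $1/K_0\le x/y\le K_0$, then $(x^2-y^2)\log(x^2/y^2)\le2(K_0+1)(x-y)^2$. So in the last block of an epoch, (\ref{eq:mlsi}) gives $\rho\,\Ent g^2\le2(K_0+1)\mathcal E(g,g)$. Jensen's inequality for $x\log x$ under the distribution $g\pi$ gives $\Ent g^2\ge R\,\E_\pi g^2$. Therefore
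$$\frac{dR}{dt}=-\frac{2\mathcal E(g,g)}{\E_\pi g^2}\le-\frac{\rho}{K_0+1}R.$$
After $m=O(\log n)$ epochs, the density $g_I$ reached from any start $I$ thus satisfies $\E_\pi(g_I-1)^2\le n^{-3}$. The second half of the schedule is the time reversal of the first, so
$$\nu(I)/\pi(I)=\E_\pi[g_\emptyset\,g_I]=1+\E_\pi[(g_\emptyset-1)(g_I-1)].$$
The Cauchy--Schwarz inequality completes the proof.\qed
\end{proof}

The remaining error can be removed by a rare brute-force step, as G\"obel, Liu, Manurangsi, and Pappik \cite{GLMP} do in the sequential setting.

\begin{theorem}\label{thm:exact}
For every constant $\alpha<1$, a constant-round \cc algorithm samples exactly from the hardcore model for all $\Delta\ge3$ and $\lambda\le\alpha\lambda_c(\Delta)$.
\end{theorem}
\begin{proof}
Let $\epsilon=n^{-3}$. With probability $1/(1+\epsilon)$, sample from $\nu$ using Theorem \ref{thm:sim}. Otherwise broadcast the whole graph, in $O(n)$ rounds, and sample from $((1+\epsilon)\pi-\nu)/\epsilon$. This is a distribution by Lemma \ref{lem:pointwise}, and the mixture is $\pi$.\qed
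\end{proof}

\subsection{Sampling by Broadcast}
When $\Delta$ is large, few edges affect the hardcore chain. We recover them from short hashes, following the approach of \cite{MPRT} to hereditary graph classes.

\begin{theorem}\label{thm:bcc}
Let $\lambda\le\alpha\lambda_c(\Delta)$ for a constant $\alpha<1$. A two-party protocol, or a one-pass streaming algorithm, can sample from the hardcore model with error $n^{-3}$ using $\tilde O(n/\Delta)$ bits in expectation. If $\Delta\ge n^{\Omega(1)}$, a constant-round \bcc algorithm samples exactly.
\end{theorem}
\begin{proof}
Use the schedule of Lemma \ref{lem:pointwise}, which has $T=O(\log n)$ blocks. Only edges between vertices that propose $1$ at some time can affect the chain. These vertices are known in advance, and the expected number of such edges is at most $n\Delta(pT)^2$. This proves the first claim.

Call a \textit{site} $(v,b)$ \textit{open} if $v$ proposes $1$ in block $b$. Sites are open independently with probability at most $p\le12/\Delta$. Call $(u,b)$ and $(v,b')$ adjacent if $uv\in E$ and $|b-b'|\le5$, and let $H$ be the graph induced on the open sites. An occupied vertex proposed $1$ in its latest update, and any five consecutive blocks include a sweep. So $H$ and the shared randomness determine the run.

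There are at most $nT(11e\Delta)^s$ connected sets of $s$ sites. Each is open with probability at most $p^s$ and has at most $11\Delta s$ neighboring sites. Summing over the connected sets $U$ of size $s$ in $H$ gives $\E\sum_Ue^{|N_H[U]|}\le nTe^{O(s)}$. So for a large constant $A$, except with probability $n^{-3}$,
\begin{equation}\label{eq:animal}
|N_H[U]|\le A(|U|+\log n)\qquad\text{for every connected set $U$ in $H$.}
\end{equation}

Call a site \textit{heavy} if its degree in $H$ is at least $6A$. Let $U$ be a connected set of heavy sites, and let $U_0\subseteq U$ be a maximal set with pairwise distances at least $3$ in $H$. Joining its members by paths of length at most $5$ gives a connected set $U_1\supseteq U_0$ of size at most $5|U_0|$. The neighborhoods of the sites in $U_0$ are disjoint, so (\ref{eq:animal}) gives $6A|U_0|\le A(5|U_0|+\log n)$, that is, $|U_0|\le\log n$. Since $U\subseteq N_H[N_H[U_1]]$, we get $|U|\le A'\log n$ for $A'=A(6A+1)$.

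Thus $H$ lies in the class $\mathcal F$ of graphs whose nodes of degree at least $6A$ induce components of size at most $A'\log n$. This class is closed under subgraphs. It has $n^{O(s)}$ members on any given $s$ sites: it suffices to specify the neighbors of each light site, the partition of the heavy sites into components, and $A'\log n$ bits per heavy site.

For each of its open sites, a vertex broadcasts an independent random hash, of $C\log_2n$ bits, of the neighbor list in $H$. Since $\Delta\ge n^{\Omega(1)}$, every vertex has $O(1)$ open sites except with probability $n^{-3}$. A graph $H'\in\mathcal F$ whose lists differ from those of $H$ exactly on a set $U$ is determined by $U$ and $H'[U]$. It matches all the hashes with probability $n^{-C|U|}$. For large $C$, a union bound shows that $H$ is the only match in $\mathcal F$, except with probability $n^{-3}$. All vertices compute the first match and announce whether their own lists agree with it. If anything fails, they broadcast the whole graph. This samples from $\nu$, and the correction in Theorem \ref{thm:exact} applies unchanged.\qed
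\end{proof}

\section{A Lower Bound Above the Threshold}
Fix constants $\alpha>1$ and $\gamma>0$. In this section $\lambda=\alpha\lambda_c(\Delta)$ and $n^\gamma\le\Delta\le n^{1-\gamma}$. Since $\lambda\Delta>\alpha e$, we can also fix constants $e<c<c'<\alpha e$.

A single edge changes the hardcore distribution by only $O(\Delta^{-2})$, so an input bit cannot be stored in a few edges. We instead spread every bit over many edges using the Fourier transform. We build a \textit{selector} graph that settles into one of $k$ Hadamard codewords, all equally likely. Two weakly coupled selectors then respond to a single Fourier coefficient of their coupling, and a sample reveals which of the $k^2$ coefficients is unusually large.

Let $\Lambda=\lceil\log n\rceil$ and $\theta=D=\Lambda^2$. Let $s$ be an even integer such that $M:=\lambda s\sim\Lambda^5$. Let $k$ be the largest power of two not exceeding $\min(\Delta^2,n/\Delta)/\Lambda^6$. Write $F$ for the vector space over $\mathbb F_2$ with $k$ elements. For $f:F\to\mathbb R$, put $\hat f(a)=\frac1k\sum_xf(x)\chi_a(x)$, where $\chi_a(x)=(-1)^{a\cdot x}$. By Parseval's identity, $\|\hat f\|_2\le\max|f|$.

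\subsection{Random Block Graphs}
A \textit{block model} consists of disjoint vertex classes $V_i$ and couplings $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$. Each pair in $V_i\times V_j$ becomes an edge independently with probability $1-e^{-w_{ij}}$. The \textit{activity} of class $i$ is $z_i=\lambda|V_i|$ and its \textit{load} is $\sum_jw_{ij}z_j$. The \textit{profile} of a set $I$ is the vector $N$ with $N_i=|I\cap V_i|$. The total weight $Z(N)$ of the independent sets with profile $N$ has expectation
$$\bar Z(N)=\prod_i\binom{|V_i|}{N_i}\lambda^{N_i}\cdot\exp\Big(-\sum_{i<j}w_{ij}N_iN_j\Big).$$

\begin{lemma}\label{lem:block}
Suppose that a block model has at most $n$ vertices, activities in $[\Lambda^2,M]$, total activity $o(\Delta^2)$, and loads at most $c'$. Let $\mathcal B$ be a set of profiles with $\{N\le2z\}\subseteq\mathcal B\subseteq\{N\le4z\}$. Then all degrees are at most $\Delta$, except with probability $n^{-\omega(1)}$. Moreover, in expectation over the graph, the profile of a hardcore sample is within total variation distance $o(1)$ of the distribution on $\mathcal B$ proportional to $\bar Z$.
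\end{lemma}
\begin{proof}
Expected degrees are at most $c'/\lambda\le(1-\Omega(1))\Delta$, so the first claim is a Chernoff bound. A hardcore sample is dominated by a set that contains each vertex independently with probability $\lambda$. Hence on every graph its profile lies in $\mathcal B$ with probability $1-o(1)$.

Fix $N\in\mathcal B$. Let $O$ be the profile of the intersection of two independent uniform vertex sets with profile $N$. The pairs contained in both sets are the pairs in their intersection, so
$$\E Z(N)^2/\bar Z(N)^2=\E e^{Y},\qquad\text{where }Y=\sum_{i<j}w_{ij}O_iO_j.$$
The $O_i$ are independent, and $P(O_i=l)\le\mu_i^l/l!$ for $\mu_i=16\lambda z_i\le1$. Let $\E_t$ denote expectation after reweighting by $e^{tY}$, where $0\le t\le1$. Given the other coordinates, the law of $O_i$ is reweighted by $e^{uO_i}$ for some $0\le u\le4c'$. Its conditional mean is therefore at most $\sum_lle^{4c'l}\mu_i^l/l!=O(\mu_i)$. It follows that $\E_t[O_iO_j]=O(\mu_i\mu_j)$, and
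$$\log\E e^Y=\int_0^1\E_tY\,dt=O\Big(\lambda^2\sum_{i<j}w_{ij}z_iz_j\Big)=O\Big(\lambda^2\sum_iz_i\Big)=o(1).$$
So $\E|Z(N)-\bar Z(N)|=o(\bar Z(N))$, uniformly on $\mathcal B$. Summing over $\mathcal B$ and normalizing proves the lemma.\qed
\end{proof}

\subsection{The Selector}
As in Sly's reduction \cite{Sly}, a bit is represented by a random bipartite graph with two phases. Its free energy is
$$\phi(r,r')=r(1-\log r)+r'(1-\log r')-crr',\qquad(r,r')\in[0,2]^2.$$
The maxima of $\phi$ are interior. Its critical points satisfy $r'=e^{-cr}$ and $\log r+ce^{-cr}=0$. There are at most three, because the derivative $1/r-c^2e^{-cr}$ has at most two zeros. One lies on the diagonal, and it has $cr>1$ because $c>e$. The Hessian there has determinant $r^{-2}-c^2<0$, so this point is a saddle. Hence $\phi$ has exactly two maximizers, $(r_+,r_-)$ and $(r_-,r_+)$, with $m:=r_+-r_->0$. This is where the threshold enters the proof.

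We link the bits by the linearity test of \cite{BLR}, sparsified at random as in \cite{GS}. A \textit{spin} is an element of $\{1,2,3\}\times F$, and a \textit{test} is a triple of spins $(1,x),(2,y),(3,x+y)$. Choose $Dk$ tests independently and uniformly. For a sign assignment $\sigma=(\sigma_1,\sigma_2,\sigma_3)$, let $t(\sigma)$ be the average over the tests of $\sigma_1(x)\sigma_2(y)\sigma_3(x+y)$. Its mean is $\sum_a\hat\sigma_1(a)\hat\sigma_2(a)\hat\sigma_3(a)\le\max_a|\hat\sigma_1(a)|$. By Chernoff bounds and a union bound over the $2^{3k}$ assignments, we can fix the tests so that each spin is in at most $2D$ of them and
\begin{equation}\label{eq:blr}
t(\sigma)\le\max_a|\hat\sigma_1(a)|+\tfrac14\qquad\text{for all }\sigma.
\end{equation}

The selector is the following block model, where $\eta\le(c'-c)/3$ is a small constant. Its tests are a soft version of the parity gadget of \cite{CFI}.
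\begin{itemize}
\item Each spin $j$ has two classes $(j,+)$ and $(j,-)$ of size $s$, with coupling $c/M$.
\item Each test $(j_1,j_2,j_3)$ has a class of size $\lceil\eta s/D\rceil$ for each $\tau\in\{\pm1\}^3$ with $\tau_1\tau_2\tau_3=1$. This class has coupling $1/(2M)$ to each of the classes $(j_i,-\tau_i)$.
\end{itemize}
All loads are at most $c+2\eta+o(1)$, and the total activity is $O(kM)$. Let $\pi_0$ be the distribution proportional to $\bar Z$ on the profiles $N\le2z$. The \textit{signal} of a profile is the function $\xi(x)=(N_{(1,x),+}-N_{(1,x),-})/M$. Note that $\|\hat\xi\|_2\le2$.

The selector has a symmetry for each $a\in F$ and each sign $\varsigma$. Give the spins $(1,x)$, $(2,x)$, and $(3,x)$ the signs $\varsigma\chi_a(x)$, $\varsigma\chi_a(x)$, and $\chi_a(x)$, and exchange the two classes of every negative spin. Each test has an even number of negative spins, so the exchange extends to its four classes. This map preserves $\pi_0$ and replaces $\hat\xi(b)$ by $\varsigma\hat\xi(a+b)$.

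\begin{lemma}\label{lem:selector}
If $\eta$ is small enough, then $\pi_0\big(\max_a|\hat\xi(a)|<m/4\big)\le e^{-\Omega(kM)}$.
\end{lemma}
\begin{proof}
Write $r_{j,\pm}=N_{j,\pm}/M$. By Stirling's formula, a spin class contributes $\log\big(\binom s{rM}\lambda^{rM}\big)=Mr(1-\log r)+O(\log M)$. Now sum over the count in a test class of size $s'$, and put $y=\exp(-\frac12\sum_ir_{j_i,-\tau_i})$. The unrestricted sum is $(1+\lambda y)^{s'}$, and by Markov's inequality the restriction to $N\le2z$ retains at least half of it. Its logarithm is thus $\eta My/D+O(1)$. So the vector $r$ has total weight $\exp(M\Phi(r)+o(kM))$, where
$$\Phi(r)=\sum_j\phi(r_{j,+},r_{j,-})+\eta\Psi(r),\qquad\Psi(r)=\frac1D\sum_{\text{tests}}\sum_\tau\prod_{i=1}^3e^{-r_{j_i,-\tau_i}/2}.$$

Round each pair $(r_{j,+},r_{j,-})$ to a nearest maximizer of $\phi$, at $\ell_1$ distance $d_j\le4$. Let $\sigma(j)=1$ if this maximizer is $(r_+,r_-)$, and $\sigma(j)=-1$ otherwise. Put $d=\frac1k\sum_jd_j$. Define $A,B>0$ by $A\pm B=e^{-r_\mp/2}$. At the rounded point, a test contributes
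$$\sum_\tau\prod_i\big(A+B\tau_i\sigma(j_i)\big)=4A^3+4B^3\sigma(j_1)\sigma(j_2)\sigma(j_3),$$
so $\Psi=4k(A^3+B^3t(\sigma))$ there. Each coordinate occurs in at most $4D$ terms of $\Psi$, so rounding changes $\Psi$ by at most $2kd$.

Let $\epsilon_0=\min(B^3,m/4)/10$. By compactness, if $\eta$ is small enough, then $\phi$ is at least $12\eta$ below its maximum whenever $d_j>\epsilon_0$. At least $k(d-3\epsilon_0)/4$ spins have $d_j>\epsilon_0$. Let $\Phi_+$ be the value of $\Phi$ when all pairs equal $(r_+,r_-)$. Combining these estimates,
$$\Phi(r)\le\Phi_+-\eta k\big(d+4B^3(1-t(\sigma))-9\epsilon_0\big).$$
There are only $e^{o(kM)}$ vectors $r$, and one of them has $\Phi\ge\Phi_+-o(k)$. So $d+4B^3(1-t(\sigma))\le10\epsilon_0$, except with probability $e^{-\Omega(kM)}$. In that case $t(\sigma)\ge3/4$ and $d\le m/4$. By (\ref{eq:blr}), some $a$ has $|\hat\sigma_1(a)|\ge1/2$, and then $|\hat\xi(a)|\ge m|\hat\sigma_1(a)|-d\ge m/4$.\qed
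\end{proof}

\subsection{Coupling Two Selectors}
Suppose Alice and Bob hold $F\times F$ matrices $X'$ and $Y'$ with entries in $[0,\theta]$. Let $g$ be a shared matrix of independent standard Gaussians, and let $P$ and $Q$ be its entrywise products with $X'$ and $Y'$. Put
$$\check P(x,y)=k^{-2}\sum_{a,b}P(a,b)\chi_a(x)\chi_b(y),\quad\text{so that}\quad\sum_{x,y}\check P(x,y)f(x)f'(y)=\hat f^\top P\hat f'.$$
Define $\check Q$ in the same way. The entries of $\check P$ and $\check Q$ are centered Gaussians of variance at most $\theta^2/k^2$. By the standard tail bounds for Gaussian variables and matrices, except with probability $n^{-\omega(1)}$ all these entries are at most $\theta\Lambda/k$ in absolute value, and $P$ and $Q$ have operator norm $O(\theta\sqrt k)$. A player whose matrix violates this replaces it by zero.

Take a left and a right selector, with signals $\xi$ and $\xi'$. Split each class $((1,x),\pm)$ into two equal halves and give one half to Alice. All other vertices belong to Bob. Couple each half of the left class $((1,x),\tau)$ to each half of the right class $((1,y),\tau')$ with strength
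$$\frac4{M^2}\Big(\frac{\theta\Lambda}k-\tau\tau'R(x,y)\Big)\ge0.$$
Here $R=\check P$ if both halves are Alice's, $R=-\check Q$ if both are Bob's, and $R=0$ otherwise. We call the resulting random graph a \textit{cell}. The inputs affect only edges whose endpoints have the same owner, so the players can generate a cell without communicating.

Let $\Sigma$ and $\Sigma'$ count the occupied vertices in the split classes on the two sides, and put $E_0=4\theta\Lambda\Sigma\Sigma'/(kM^2)$. On the support of $\pi_0\times\pi_0$ we have $0\le E_0\le64\theta\Lambda k=o(kM)$. For a matrix $W$, define a distribution on pairs of selector profiles by
$$\pi_W\propto(\pi_0\times\pi_0)\cdot\exp\big(-E_0+\hat\xi^\top W\hat\xi'\big).$$

\begin{lemma}\label{lem:cell}
Given $P$ and $Q$, and in expectation over the cell, the pair of selector profiles of a hardcore sample is within total variation distance $o(1)$ of $\pi_{P-Q}$.
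\end{lemma}
\begin{proof}
The new couplings add $O(\theta\Lambda/M)=o(1)$ to the loads, and the total activity is $O(kM)=o(\Delta^2)$. Apply Lemma \ref{lem:block}, with $\mathcal B$ the set of profiles that satisfy $N\le2z$ after the halves are merged. It remains to sum $\bar Z$ over the ways of dividing the merged counts between the halves.

Write $\xi=\xi_A+\xi_B$ for the contributions of the two owners and put $\zeta=\xi_A-\xi_B$. Define $\zeta'$ likewise. The new couplings contribute the exponent
$$-E_0+(\hat\xi+\hat\zeta)^\top P(\hat\xi'+\hat\zeta')-(\hat\xi-\hat\zeta)^\top Q(\hat\xi'-\hat\zeta')=-E_0+\hat\xi^\top(P-Q)\hat\xi'+E_1,$$
where
$$E_1=\hat\zeta^\top\big((P+Q)\hat\xi'+(P-Q)\hat\zeta'\big)+\hat\xi^\top(P+Q)\hat\zeta'.$$
The sum is therefore proportional to $\pi_{P-Q}\cdot\E e^{E_1}$, where the counts are divided independently and hypergeometrically. The variables $\zeta(x)$ and $\zeta'(y)$ are then independent, centered, and at most $4$ in absolute value. Jensen's inequality gives $\E e^{E_1}\ge1$.

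Hoeffding's bound for sampling without replacement \cite{Hoeffding} gives $\E e^{t\zeta(x)}\le e^{2t^2/M}$. By Parseval's identity, $\E e^{u\cdot\hat\zeta}\le\exp(2\|u\|_2^2/(kM))$ for every vector $u$. Apply this first to $\hat\zeta$ and then to $\hat\zeta'$. Both coefficient vectors have norm $O(\theta\sqrt k)$, so $\E e^{E_1}\le e^{O(\theta^2/M)}=1+o(1)$.\qed
\end{proof}

Say that a pair of profiles \textit{flags} $(a,b)$ if $|\hat\xi(a)\hat\xi'(b)|\ge m^2/32$. Since $\|\hat\xi\|_2,\|\hat\xi'\|_2\le2$, only $O(1)$ positions are flagged.

\begin{lemma}\label{lem:planted}
Suppose every entry of $X'-Y'$ is $\pm1$, except for one at $(a^*,b^*)$ of absolute value at least $\theta/3$. With probability $1-o(1)$ over $g$, a sample from $\pi_{P-Q}$ flags $(a^*,b^*)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let $W$ be the entrywise product of $g$ with the signs of $X'-Y'$. This is a standard Gaussian matrix, and $P-Q$ is obtained from it by adding a number $t$ at $(a^*,b^*)$. With probability $1-o(1)$ we have $|t|\ge\Lambda^{3/2}$.

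Consider the $2k^2$ events $\mathcal A_{a,b,\varsigma}=\{\varsigma\hat\xi(a)\hat\xi'(b)\ge m^2/16\}$. By Lemma \ref{lem:selector}, their union has probability $1-e^{-\Omega(kM)}$ under $\pi_0\times\pi_0$. When $\|W\|=O(\sqrt k)$, passing to $\pi_W$ changes probabilities by a factor $e^{\pm o(kM)}$, so the union still has probability $1-o(1)$. The symmetries of the two selectors preserve $E_0$, act on $W$ by signed permutations, and permute the events transitively. Hence $\E\,\pi_W(\mathcal A_{a,b,\varsigma})$ is the same for all the events, and it is at least $1/(4k^2)$.

Let $f(W)=\log\pi_W(\mathcal A_{a^*,b^*,\varsigma})$. Its gradient is a difference of two averages of $\hat\xi\hat\xi'^\top$, so $f$ is $8$-Lipschitz in the Frobenius norm. Gaussian concentration gives $\E e^f\le e^{\E f+32}$ and $P(f<\E f-u)\le e^{-u^2/128}$. So with probability $1-o(1)$ we have $\pi_W(\mathcal A_{a^*,b^*,\varsigma})\ge k^{-3}$ for both signs $\varsigma$.

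Finally, $\pi_{P-Q}$ is $\pi_W$ reweighted by $\exp(t\hat\xi(a^*)\hat\xi'(b^*))$. Taking $\varsigma$ to be the sign of $t$, the probability that $(a^*,b^*)$ is not flagged is at most
$$\frac{e^{|t|m^2/32}}{k^{-3}e^{|t|m^2/16}}=o(1),$$
which completes the proof.\qed
\end{proof}

\subsection{The Reduction}
\begin{theorem}\label{thm:lower}
Fix constants $\alpha>1$, $\gamma>0$, and $\epsilon<1$. Let $n^\gamma\le\Delta\le n^{1-\gamma}$ and $\lambda=\alpha\lambda_c(\Delta)$. Every two-party protocol that samples from the hardcore model with error at most $\epsilon$, on all $n$-vertex graphs of maximum degree at most $\Delta$, exchanges
$$\Omega\Big(\frac{\min(n\Delta,\;n^2/\Delta^2)}{\log^{15}n}\Big)$$
bits in expectation on some input.
\end{theorem}
\begin{proof}
Stopping the protocol at a large constant multiple of its largest expected cost keeps the error bounded away from $1$. So we may assume that it always exchanges at most $b$ bits.

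A cell has $\Theta(kM\Delta)=o(n)$ vertices. Build a graph from $n_0=\Theta(n/(kM\Delta))$ disjoint cells and isolated vertices. Take an instance of Lemma \ref{lem:gap} with $J=n_0k^2$, and assign $k^2$ coordinates to each cell. Alice uses $X'_i=2\lfloor X_i/4+1/2\rfloor$ and Bob uses $Y'_i=2\lfloor Y_i/4\rfloor+1$. Then $X'_i-Y'_i$ is an odd integer within $2$ of $(X_i-Y_i)/2$. So it equals $\pm1$ in every ordinary coordinate, and its absolute value is at least $\theta/3$ in an exceptional one. By Lemma \ref{lem:block}, the graph has maximum degree at most $\Delta$ with probability $1-o(1)$.

The players run the sampler, and Alice sends the number of occupied vertices in each of her halves. In every cell whose selector profiles satisfy $N\le2z$, Bob finds the $O(1)$ flagged coordinates, and the players compare their inputs there. This costs $O(n_0k\Lambda)$ further bits and never reports an exceptional coordinate falsely. If one exists, then Lemmas \ref{lem:cell} and \ref{lem:planted}, applied to its cell, show that it is found with probability at least $1-\epsilon-o(1)$. A constant number of repetitions therefore solves the instance, and
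$$b+O(n_0k\Lambda)=\Omega(n_0k^2/\theta^2).$$
Since $k=n^{\Omega(1)}$, we get $b=\Omega(nk/(\Delta\Lambda^9))$. Substituting the value of $k$ gives the theorem.\qed
\end{proof}

\begin{corollary}
Let $\lambda=\alpha\lambda_c(\Delta)$ for a constant $\alpha>1$, and let $n^{\Omega(1)}\le\Delta\le n^{1/3}$. Sampling from the hardcore model with any constant error less than $1$ takes $\tilde\Theta(\Delta)$ rounds in the \bcc. A streaming algorithm with $t$ passes needs $\tilde\Omega(n\Delta/t)$ bits of space.
\end{corollary}
\begin{proof}
The players can simulate a broadcast round with $O(n\log n)$ bits. They can simulate a pass by exchanging the memory state twice, and share the output with $n$ more bits. Conversely, the whole graph can be broadcast in $O(\Delta)$ rounds.\qed
\end{proof}

\section{Conclusion}
We have shown that in the \cc, sampling can be as fast as constructing a solution, and that for the hardcore model it can be exact up to the uniqueness threshold. The same threshold determines how much of the graph has to be communicated. Two questions seem worth pursuing.

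Can colorings be sampled \textit{exactly} in $O(1)$ rounds with $O(\Delta)$ colors, preferably with polynomial expected local computation? Theorem \ref{thm:sim} supplies the simulation. However, Lemma \ref{lem:ratio} uses the fact that a hardcore update always forgets the old label, and our correction step is not efficient.

What is the communication cost above the threshold when $\Delta>n^{1/3}$? The second moment argument in Lemma \ref{lem:block} needs each cell to have $o(\Delta^3)$ vertices, and for larger degrees a cell of that size no longer fits in the graph. The bound $\tilde\Omega(n^2/\Delta^2)$ still separates the two sides of the threshold, but we do not know whether it is tight.

\begin{thebibliography}{99}
\bibitem{AH} Anari, N., Haqi, A.: Fast spanning tree sampling in Broadcast Congested Clique. arXiv:2603.25018 (2026)
\bibitem{BJKS} Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. 68 (2004)
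\bibitem{BLR} Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. J. Comput. Syst. Sci. 47 (1993)
\bibitem{Bui} Bui, H.D., Chandra, S., Chang, Y.-J., Dory, M., Leitersdorf, D.: Improved all-pairs approximate shortest paths in Congested Clique. PODC (2024)
\bibitem{CFI} Cai, J.-Y., F\"urer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica 12 (1992)
\bibitem{CFGUZ} Chang, Y.-J., Fischer, M., Ghaffari, M., Uitto, J., Zheng, Y.: The complexity of $(\Delta+1)$ coloring in Congested Clique, massively parallel computation, and centralized local computation. PODC (2019)
\bibitem{CFYZ} Chen, X., Feng, W., Yin, Y., Zhang, X.: Optimal mixing for two-state anti-ferromagnetic spin systems. FOCS (2022). arXiv:2203.07771
\bibitem{DLP} Dolev, D., Lenzen, C., Peled, S.: ``Tri, tri again'': finding triangles and small subgraphs in a distributed setting. DISC (2012)
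\bibitem{DKO} Drucker, A., Kuhn, F., Oshman, R.: On the power of the congested clique model. PODC (2014)
\bibitem{FHY} Feng, W., Hayes, T.P., Yin, Y.: Distributed Metropolis sampler with optimal parallelism. SODA (2021)
\bibitem{FSY} Feng, W., Sun, Y., Yin, Y.: What can be sampled locally? PODC (2017)
\bibitem{FY} Feng, W., Yin, Y.: On local distributed sampling and counting. PODC (2018)
\bibitem{FG} Fischer, M., Ghaffari, M.: A simple parallel and distributed sampling technique: local Glauber dynamics. DISC (2018)
\bibitem{FJY} Fu, X., Jiang, Y., Yin, Y.: Perfect simulation of Las Vegas algorithms via local computation. arXiv:2311.11679 (2023)
\bibitem{GLMP} G\"obel, A., Liu, J., Manurangsi, P., Pappik, M.: Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882 (2024)
\bibitem{GS} Goldreich, O., Sudan, M.: Locally testable codes and PCPs of almost-linear length. J. ACM 53 (2006)
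\bibitem{GJL} Guo, H., Jerrum, M., Liu, J.: Uniform sampling through the Lov\'asz local lemma. J. ACM 66 (2019)
\bibitem{Hoeffding} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
\bibitem{Jerrum} Jerrum, M.: A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. Random Struct. Algorithms 7 (1995)
\bibitem{JN} Jurdzi\'nski, T., Nowicki, K.: MST in $O(1)$ rounds of congested clique. SODA (2018)
\bibitem{Lenzen} Lenzen, C.: Optimal deterministic routing and sorting on the congested clique. PODC (2013)
\bibitem{LY} Liu, H., Yin, Y.: Parallelize single-site dynamics up to Dobrushin criterion. arXiv:2111.04044 (2021)
\bibitem{MPRT} Montealegre, P., Perez-Salazar, S., Rapaport, I., Todinca, I.: Graph reconstruction in the congested clique. J. Comput. Syst. Sci. 113 (2020)
\bibitem{PRS} Pemmaraju, S.V., Roy, S., Sobel, J.Z.: Sublinear-time sampling of spanning trees in the Congested Clique. PODC (2025)
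\bibitem{PS} Pemmaraju, S.V., Sobel, J.Z.: Exact distributed sampling. arXiv:2303.02714 (2023)
\bibitem{STY} Salez, J., Tikhomirov, K., Youssef, P.: Upgrading MLSI to LSI for reversible Markov chains. J. Funct. Anal. 285 (2023)
\bibitem{Sly} Sly, A.: Computational transition at the uniqueness threshold. FOCS (2010)
\bibitem{SlySun} Sly, A., Sun, N.: The computational hardness of counting in two-spin models on $d$-regular graphs. FOCS (2012)
\bibitem{Sobel} Sobel, J.Z.: Congested Clique counting for local Gibbs distributions. arXiv:2508.13083 (2025)
\bibitem{Weitz} Weitz, D.: Counting independent sets up to the tree threshold. STOC (2006)
\end{thebibliography}
\end{document}
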